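\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm-informal}{Theorem (Informal)}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ts}{\mathcal{T\!S}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\boldheading}[1]{\par\medskip\noindent\textbf{#1}\quad}

\title{Universal Approximation for Neural Controlled\\ Differential Equations without Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural controlled differential equations are universal approximators of functions of irregular time series. However, the proof of this theorem of Kidger, Morrill, Foster and Lyons depends on the theory of path signatures, on a stability estimate for differential equations, and on second-derivative bounds for cubic splines. Here, we give a short proof that needs none of these. Exponentials of time integrals of the path span an algebra, and the chain rule turns each element of this algebra into a triangular system that is solved by direct integration. To pass from paths to data, it is enough to look at the point where a spline is steepest. We obtain the full theorem, with a single hidden layer and under a weaker assumption on the data.
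\end{abstract}

\section{Introduction}
Neural controlled differential equations (Neural CDEs) \cite{kidger2020} are a widely used model for irregularly sampled time series. The observations are interpolated into a path, the path drives a differential equation whose vector field is a neural network, and a linear map reads the prediction off the final state.

The main theorem of \cite{kidger2020}, Theorem B.14 there, says that this model is a universal approximator. Our interest is in how little is needed to prove it.

\subsection{Universal approximation via signatures}
The existing proofs that we know of \cite{kidger2020, kidger-thesis, cass-salvi} go through the \emph{signature} of the path, which is the collection of its iterated integrals. Linear functions of the signature are dense, by the shuffle product identity, a uniqueness theorem for signatures, and the Stone--Weierstrass theorem. A truncated signature solves a CDE. Finally, the vector field of that CDE is exchanged for a neural network, and a stability estimate controls the effect on the solution.

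However, signatures achieve more than is being asked for, namely universality with \emph{linear} vector fields. A Neural CDE has a nonlinear vector field at its disposal. It turns out that if this is used from the start, then most of the argument disappears.

\subsection{Contributions}
We give a new proof of \cite[Theorem B.14]{kidger2020}, with three features. One, the only algebraic identity it needs is $e^a e^b = e^{a + b}$. Two, the Neural CDE that it constructs is solved explicitly, so that no existence, uniqueness or stability theorem is used. Three, it needs just one fact about splines, whose proof takes a few lines.

Beyond elementary analysis, we assume the theorems of Stone--Weierstrass and Arzel\`a--Ascoli, and the classical approximation theorem for feedforward networks. The signature proof relies on all three as well.

\section{Background}
Fix $\tau < T$ and positive integers $v, u$, and put $L = T - \tau$. We write $\abs{\,\cdot\,}$ for the maximum norm of a vector, and $X_t$ for the value of a path $X$ at time $t$. Our driving paths $X \colon [\tau, T] \to \reals^{v + 1}$ have $v$ data channels, followed by a final channel equal to $t$.

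A Neural CDE \cite{kidger2020} consists of a hidden size $w$, feedforward networks $f \colon \reals^w \to \reals^{w \times (v + 1)}$ and $\zeta \colon \reals^{v + 1} \to \reals^w$, and a linear map $\ell \colon \reals^w \to \reals^u$. Its output on $X$ is $\ell(z^X_T)$, where $z = z^X$ solves the Riemann--Stieltjes integral equation
\begin{equation}\label{eq:ncde}
z_t = \zeta(X_\tau) + \int_\tau^t f(z_s)\,\dd X_s \quad\text{for $t \in [\tau, T]$.}
\end{equation}
To apply the model to a time series, the data channels of $X$ are taken to be the natural cubic spline through the observations.

\section{Method}\label{section:method}
Take networks $P \colon \reals^{v + 1} \to \reals^m$ and $Q \colon \reals^{v + 1} \times \reals^m \to \reals^u$, and a vector $c \in \reals^u$. Split the hidden state as $z = (r, a, y) \in \reals^{v + 1} \times \reals^m \times \reals^u$. With $\mathbf{e}$ the last standard basis vector of $\reals^{v + 1}$, define
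\begin{equation}\label{eq:model}
f(r, a, y) = \begin{bmatrix} I_{v + 1} \\ P(r)\,\mathbf{e}^\top \\ Q(r, a)\,\mathbf{e}^\top \end{bmatrix},
\qquad \zeta(r) = (r, 0, c), \qquad \ell(r, a, y) = y.
\end{equation}
We call this a \emph{triangular Neural CDE}. The map $f$ is a network, obtained by running $P$ and $Q$ side by side. The map $\zeta$ is affine, and so is a network with no hidden layer. (Remark \ref{remark:zeta} supplies a hidden layer if one is wanted.)

As $\mathbf{e}^\top \dd X_t = \dd t$, equation \eqref{eq:ncde} reads
\begin{equation}\label{eq:solution}
r_t = X_t, \qquad a_t = \int_\tau^t P(X_s)\,\dd s, \qquad y_t = c + \int_\tau^t Q(X_s, a_s)\,\dd s.
\end{equation}
Each block is given by the ones before it, so there is exactly one solution. Only constants are integrated against the data channels, so this is valid for every continuous $X$.

\subsection{Universal Approximation}
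These special Neural CDEs are already enough.

\begin{thm-informal}
Triangular Neural CDEs are universal approximators, both for functions of continuous paths and for functions of time series.
\end{thm-informal}

The precise statements are Theorems \ref{thm:paths} and \ref{thm:data}, which are proved in full in Appendix \ref{appendix:universal}. The idea is that the functions $X \mapsto \exp \int_\tau^T p(X_t)\,\dd t$, with $p$ a network, are closed under multiplication and tell paths apart. Any continuous target is therefore close to $G(a_T)$, for some $P$ and some sum of exponentials $G$. By the chain rule, the time derivative of $G(a_t)$ is a continuous function of $(X_t, a_t)$. We let $Q$ approximate that function, and then $y_T$ approximates $G(a_T)$.

\subsection{Comparison to the signature proof}
Table \ref{table:comparison} sets the two arguments side by side. The first two entries for the signature proof are not carried out in \cite{kidger2020}, but are contained in the result quoted there as Theorem B.6. Everything in the right-hand column is proved here.

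\begin{table}[ht]\centering\small
\caption{What each proof uses at each step.}\label{table:comparison}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Step & Signature proof \cite{kidger2020} & This proof\\ \midrule
Products of features & Shuffle product identity & $e^a e^b = e^{a + b}$\\
Separating paths & Uniqueness of signatures & $\int \abs{Y_t - X_t} \dd t > 0$\\
Initial value of the path & Prepending a line segment & Not needed\\
Realisation as a CDE & Tensor algebra equation & Chain rule\\
Passing to networks & Stability of CDE solutions & Bounding one integral\\
Compactness & In variation norm & In uniform norm\\
Spline estimate & Inverse of a tridiagonal matrix & Mean of a parabola\\ \bottomrule
\end{tabular}
\end{table}

\section{Related work}
The theorem is due to Kidger, Morrill, Foster and Lyons \cite{kidger2020}, and we keep their plan of treating paths first and data second. The device of copying $X$ into the hidden state, and driving the remaining coordinates by the time channel, is also theirs. They use it in \cite[Theorem C.1]{kidger2020} to compare models, rather than to prove universality.

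Later accounts appear in \cite[Appendix C.2]{kidger-thesis} and \cite[Theorem 3.3.5]{cass-salvi}. The signature approach is extended to random and structured linear CDEs in \cite{cirone, slice}, and \cite{cirone} also shows that long chains of diagonal linear CDEs are universal. In \cite{faithful}, universality on compact sets is transferred from paths to data along any continuous injection, with universality on paths taken as given.

Applying Stone--Weierstrass to input--output maps is an old idea in systems theory \cite{sussmann, boyd-chua}. The algebra spanned by exponentials of a linear space of features is likewise a standard tool; for the approximation of functionals by exponentials or by networks applied to such features, see \cite{sandberg, chen-chen, stinchcombe, cuchiero}. The expression $G(\int P(X_t)\,\dd t)$ is a continuous version of Deep Sets \cite{deepsets}, applied to the graph of the path. We claim no novelty for the density of such expressions.

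The closest construction we know of is that of Lanthaler, Rusch and Mishra \cite{oscillators} for neural oscillators. Their first layer computes sine transforms of the input, and two further layers emulate a nonlinear readout by means of approximate time delays. Universality with affine readouts is also proved in \cite{ctrnn}, for contracting continuous-time recurrent networks. Both concern other architectures, and outputs at all times. In our setting the nonlinear readout is removed by the familiar step of adjoining a function of the state as a new state variable. Our contribution is to see that these elementary pieces prove the Neural CDE theorem.

\section{Discussion}
\subsection{Considerations}
\boldheading{The meaning of density}
The set $K$ of time series in \cite[Theorem B.14]{kidger2020} need not be compact, and the topology on $C(K; \reals^u)$ is left implicit. We prove density for uniform convergence on compact sets, and also uniform approximation on the whole of $K$ for every uniformly continuous target. Appendix \ref{appendix:density} shows that this includes everything the original argument gives. It also shows that, for activations such as ReLU or tanh, no other target can be uniformly approximated on $K$.

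\boldheading{Finely sampled data}
The assumption of \cite{kidger2020}, equation \eqref{eq:assumption} below, forces the observed values towards zero as the smallest gap between observations shrinks. We only need bounds on the first value and on the difference quotients. This allows, for example, all samplings of all $1$-Lipschitz signals starting in the unit ball.

\subsection{Limitations}
\boldheading{Rates}
As in the original proof, we get no bound on the size of the model.

\boldheading{Linear vector fields}
Our networks $P$ and $Q$ are nonlinear. The universality of linear CDEs is a different statement, which signatures give and our argument does not.

\section{Conclusion}
We have proved universal approximation for Neural CDEs without any rough path theory. It suffices for the hidden state to copy the path, integrate one network along it, and then integrate a second network along the result.

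\section*{Broader Impact}
This work is theoretical. We hope that it makes a basic property of these models easier to teach and to verify.

\newpage
\appendix

\begin{center}
\huge Supplementary material
\end{center}
Appendix \ref{appendix:universal}, together with equations \eqref{eq:model} and \eqref{eq:solution}, is the complete proof. Appendix \ref{appendix:density} is not used in it, and only compares our conclusion with that of \cite{kidger2020}.

\section{Universal Approximation}\label{appendix:universal}
We treat continuous paths first, and then time series.

\begin{definition}[Networks]
Fix a continuous function $\sigma \colon \reals \to \reals$ that is not a polynomial. A \emph{network} is a map $A \circ \sigma \circ B$, where $A$ and $B$ are affine and $\sigma$ acts on each coordinate.
\end{definition}

Placing hidden units side by side shows that sums and tuples of networks are networks. So are constants, and compositions of a network with affine maps. In particular the map $f$ of equation \eqref{eq:model} is a network. Allowing deeper networks as well would only enlarge the class of models.

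\begin{definition}[Space of paths]
Let $\mathcal{C}$ be the set of continuous $X \colon [\tau, T] \to \reals^{v + 1}$ whose last coordinate at time $t$ equals $t$. We give it the uniform distance $\norm{X - Y}_\infty = \max_t \abs{X_t - Y_t}$.
\end{definition}

These are the three classical results that we use.

\begin{thm}[{\cite{leshno}, \cite[Theorem 3.1]{pinkus}}]\label{thm:networks}
Every continuous map from a compact subset of $\reals^k$ to $\reals^l$ is a uniform limit of networks.
\end{thm}

\begin{thm}[{Stone--Weierstrass, \cite[Theorem 7.32]{rudin}}]\label{thm:sw}
Let $\mathcal{K}$ be a compact metric space. A subalgebra of $C(\mathcal{K}; \reals)$ that contains the constants and separates points is uniformly dense.
\end{thm}

\begin{thm}[{Arzel\`a--Ascoli, \cite[Theorem 7.25]{rudin}}]\label{thm:aa}
A uniformly bounded and equicontinuous set of maps $[\tau, T] \to \reals^k$ has compact closure in the uniform distance.
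\end{thm}

We can now prove the theorem for paths.

\begin{thm}[Universal approximation on paths]\label{thm:paths}
Let $\mathcal{K} \subseteq \mathcal{C}$ be compact, let $F \colon \mathcal{K} \to \reals^u$ be continuous, and let $\varepsilon > 0$. Then there is a triangular Neural CDE such that $\abs{\ell(z^X_T) - F(X)} \leq \varepsilon$ for all $X \in \mathcal{K}$.
\end{thm}
\begin{proof}
For each network $p \colon \reals^{v + 1} \to \reals$, define a continuous function on $\mathcal{K}$ by
\begin{equation*}
E_p(X) = \exp \int_\tau^T p(X_t)\,\dd t.
\end{equation*}
As $E_0 = 1$ and $E_p E_q = E_{p + q}$, the span of these functions is an algebra containing the constants.

It also separates points. If $X \neq Y$, then the continuous function $g(x, t) = \abs{(x, t) - X_t}$ on $\reals^v \times [\tau, T]$ satisfies
\begin{equation*}
\int_\tau^T g(X_t)\,\dd t = 0 < \int_\tau^T \abs{Y_t - X_t}\dd t = \int_\tau^T g(Y_t)\,\dd t.
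\end{equation*}
So $E_p(X) < E_p(Y)$ whenever $p$ is close enough to $g$ on the images of $X$ and $Y$, and Theorem \ref{thm:networks} provides such a $p$.

Applying Theorem \ref{thm:sw} to each coordinate of $F$, we obtain networks $p_1, \ldots, p_m$ and vectors $c_1, \ldots, c_m \in \reals^u$ such that $\sum_j c_j E_{p_j}$ is within $\varepsilon / 2$ of $F$ on $\mathcal{K}$. Let $P = (p_1, \ldots, p_m)$, let $a_t$ be as in equation \eqref{eq:solution}, and let $G(a^1, \ldots, a^m) = \sum_j c_j \exp(a^j)$. By the chain rule,
\begin{equation}\label{eq:chain}
\sum_{j = 1}^m c_j E_{p_j}(X) = G(a_T) = G(0) + \int_\tau^T DG(a_t) P(X_t)\,\dd t.
\end{equation}

As $\mathcal{K}$ is bounded and $P$ is continuous, one closed ball contains $(X_t, a_t)$ for every $X \in \mathcal{K}$ and $t \in [\tau, T]$. By Theorem \ref{thm:networks}, choose a network $Q$ within $\varepsilon / (2L)$ of $(r, a) \mapsto DG(a) P(r)$ on this ball, and let $c = G(0)$. Comparing equations \eqref{eq:solution} and \eqref{eq:chain} gives $\abs{y_T - G(a_T)} \leq \varepsilon / 2$. Hence $\ell(z^X_T) = y_T$ is within $\varepsilon$ of $F(X)$.
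\end{proof}

\begin{remark}\label{remark:zeta}
The affine map $\zeta$ may be replaced by a network with a hidden layer. For ReLU it already is one, as $s = \sigma(s) - \sigma(-s)$. For general $\sigma$, the solution started from any $(r_\tau, a_\tau, y_\tau)$ is
\begin{equation*}
r_t = r_\tau + X_t - X_\tau, \qquad a_t = a_\tau + \int_\tau^t P(r_s)\,\dd s, \qquad y_t = y_\tau + \int_\tau^t Q(r_s, a_s)\,\dd s.
\end{equation*}
Thus $y_T$ is jointly continuous in the initial state and $X$, and hence uniformly continuous on the product of any closed ball with $\mathcal{K}$. A network close enough to $\zeta$ on $\{X_\tau \mid X \in \mathcal{K}\}$ therefore changes the output by as little as we wish, uniformly on $\mathcal{K}$.
\end{remark}

Next we turn to splines. Given $t_0 < \cdots < t_n$ and $x_0, \ldots, x_n \in \reals^v$, the \emph{natural cubic spline} is the $C^2$ map $S \colon [t_0, t_n] \to \reals^v$ which is a polynomial of degree at most three on each $[t_i, t_{i + 1}]$, and has $S(t_i) = x_i$ and $S''(t_0) = S''(t_n) = 0$. Bounds like the following are classical, and are usually derived from the linear system for the slopes at the knots; see \cite{deboor} for background. We argue directly.

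\begin{lemma}\label{lemma:spline}
The natural cubic spline satisfies
\begin{equation*}
\norm{S'}_\infty \leq 3 \max_i \frac{\abs{x_{i + 1} - x_i}}{t_{i + 1} - t_i}.
\end{equation*}
\end{lemma}
\begin{proof}
It suffices to consider one coordinate. Let $\abs{S'}$ attain its maximum $M$ at $t^* \in [t_i, t_{i + 1}]$. Replacing $S$ by $-S$ if necessary, $S'(t^*) = M$. Moreover $S''(t^*) = 0$, because $t^*$ is either an interior maximum of $S'$, or one of $t_0$ and $t_n$. As $S'$ is quadratic on $[t_i, t_{i + 1}]$, on this interval it has the form
\begin{equation*}
S'(t) = M - b (t - t^*)^2,
\end{equation*}
and $\abs{S'} \leq M$ gives $0 \leq b (t - t^*)^2 \leq 2M$. On each side of $t^*$, the mean of $b (t - t^*)^2$ is one third of its value at the far end, and so is at most $2M / 3$. Averaging $S'$ over $[t_i, t_{i + 1}]$ now gives $(x_{i + 1} - x_i) / (t_{i + 1} - t_i) \geq M / 3$.
\end{proof}

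\begin{definition}[Space of time series]
Let $\ts$ be the set of all $\mathbf{x} = ((t_0, x_0), \ldots, (t_n, x_n))$ with $n \geq 2$ arbitrary, $\tau = t_0 < \cdots < t_n = T$ and $x_i \in \reals^v$. Define $\iota \colon \ts \to \mathcal{C}$ by $\iota(\mathbf{x})_t = (S(t), t)$, where $S$ is the natural cubic spline of $\mathbf{x}$. We give $\ts$ the pseudometric $\norm{\iota(\mathbf{x}) - \iota(\mathbf{x}')}_\infty$. This induces the \emph{natural cubic spline topology} of \cite{kidger2020}.
\end{definition}

\begin{thm}[Universal approximation on time series]\label{thm:data}
Let $K \subseteq \ts$, and suppose that there is a constant $C$ with
\begin{equation}\label{eq:assumption}
\max_i \abs{x_i} < C \min_i (t_{i + 1} - t_i)^3 \quad\text{for all $\mathbf{x} \in K$.}
\end{equation}
Let $\mathcal{M}$ be the set of maps $K \to \reals^u$ of the form $\mathbf{x} \mapsto \ell(z_T^{\iota(\mathbf{x})})$ given by triangular Neural CDEs. Then:
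\begin{enumerate}
\item[(i)] every uniformly continuous $F \colon K \to \reals^u$ is a limit of elements of $\mathcal{M}$, uniformly on $K$;
\item[(ii)] $\mathcal{M}$ is dense in $C(K; \reals^u)$ for uniform convergence on compact sets. In particular it is uniformly dense if $K$ is compact.
\end{enumerate}
Both conclusions remain true if \eqref{eq:assumption} is weakened to the existence of a constant $C'$ with
\begin{equation}\label{eq:weak}
\abs{x_0} \leq C' \quad\text{and}\quad \max_i \frac{\abs{x_{i + 1} - x_i}}{t_{i + 1} - t_i} \leq C' \quad\text{for all $\mathbf{x} \in K$.}
\end{equation}
\end{thm}
\begin{proof}
Let $h = \min_i (t_{i + 1} - t_i) \leq L$. Under \eqref{eq:assumption} we have $\abs{x_0} \leq C L^3$, and each difference quotient is at most $2 C h^3 / h \leq 2 C L^2$. So we may assume \eqref{eq:weak}.

By Lemma \ref{lemma:spline}, the paths in $\iota(K)$ share the Lipschitz constant $\max(1, 3C')$. Their initial values are bounded, so by Theorem \ref{thm:aa} the closure $\mathcal{K} \subseteq \mathcal{C}$ of $\iota(K)$ is compact.

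A uniformly continuous $F$ takes equal values at series with the same spline. It therefore defines a uniformly continuous function on $\iota(K)$, which extends continuously to $\mathcal{K}$. Applying Theorem \ref{thm:paths} to this extension proves (i).

The elements of $\mathcal{M}$ are continuous by equation \eqref{eq:solution}. Any continuous $F$ is uniformly continuous on each compact $K_0 \subseteq K$, and so (i), with $K_0$ in place of $K$, proves (ii).
\end{proof}

\section{Comparison to the original statement}\label{appendix:density}
The argument of \cite{kidger2020} works on sets of paths that are compact in the variation norm $\norm{X}_\infty + \abs{X}_{BV}$. On such a set, the identity map from the variation norm to the uniform distance is a continuous bijection from a compact space to a Hausdorff space. The two topologies therefore agree on it. This has two consequences.

First, Theorem \ref{thm:paths} contains the result for paths, \cite[Theorem B.7]{kidger2020}.

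Second, the proof of \cite[Theorem B.14]{kidger2020} uniformly approximates those targets that extend continuously to the closure of the splines in the variation norm, which is shown there to be compact. Every such target is uniformly continuous in our sense, and so is covered by Theorem \ref{thm:data}(i).

In fact no proof could cover more targets, when the activation is Lipschitz.

\begin{prop}\label{prop:sharp}
Let $K \subseteq \ts$ satisfy \eqref{eq:weak}. Suppose that $F \colon K \to \reals^u$ is a uniform limit on $K$ of outputs of models \eqref{eq:ncde}, each with $f$ globally Lipschitz and $\zeta$ continuous. Then $F$ is uniformly continuous.
\end{prop}
\begin{proof}
Let $\mathcal{K}$ be the compact closure of $\iota(K)$, whose paths share a Lipschitz constant $\Lambda$. Uniform continuity is preserved by uniform limits, so it is enough to show that the output of each model is continuous on $\mathcal{K}$.

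Let $X^k \to X$ in $\mathcal{K}$, with corresponding solutions $z^k$ and $z$, which exist and are unique by Picard's theorem. Then
\begin{equation*}
z^k_t - z_t = R^k_t + \int_\tau^t \big(f(z^k_s) - f(z_s)\big)\,\dd X^k_s,
\end{equation*}
where
\begin{equation*}
R^k_t = \zeta(X^k_\tau) - \zeta(X_\tau) + \int_\tau^t f(z_s)\,\dd (X^k - X)_s.
\end{equation*}
The map $s \mapsto f(z_s)$ is Lipschitz, so integration by parts shows that $\norm{R^k}_\infty \to 0$. Gr\"onwall's inequality then gives $\abs{z^k_T - z_T} \leq \norm{R^k}_\infty \exp(\mathrm{Lip}(f) \Lambda L) \to 0$.
\end{proof}

For example, take $v = u = 1$ and three fixed observation times, and let $K$ consist of the constant series with value $\beta \in (0, 1]$. This set satisfies \eqref{eq:assumption}. The target $\sin(1 / \beta)$ is bounded and continuous on $K$, but not uniformly continuous, so no sequence of ReLU or tanh Neural CDEs converges to it uniformly. For noncompact $K$, the density asserted in \cite[Theorem B.14]{kidger2020} therefore cannot in general mean uniform approximation of every continuous function. Parts (i) and (ii) of Theorem \ref{thm:data} are its two natural readings.

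\end{document}
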